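\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Law}{\mathcal{L}}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}[rem]{Theorem}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{prop}[rem]{Proposition}
\newtheorem{assu}[rem]{Assumption}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Uniform Generalization Bound for Langevin Dynamics and of its Application to Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give short proofs of the two main theorems of K.~Suzuki (arXiv:2205.12959) on non-convex learning with smooth dissipative losses.
The first is a generalization bound for Langevin dynamics that does not deteriorate at large time and low temperature.
We obtain it by dividing the loss by $(1+|w|^2)^{3/2}$ and applying an elementary Sobolev inequality on the whole space.
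Only a sixth moment of the dynamics is needed.
The order in the sample size $n$ improves from $\sqrt{n^{-1}\log(n+1)}$ to $n^{-1/2}$, and the inverse temperature disappears from the bound.
The second theorem bounds the excess risk of simulated annealing and of its discretization.
We derive its optimization and discretization estimates from one comparison in total variation, without exit times, reflection couplings, or logarithmic Sobolev inequalities.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A learning algorithm sees only a finite sample, but it is judged by its loss on new data.
A useful guarantee should therefore show how this loss depends on the sample size and on the parameters of the algorithm.

A standard example is stochastic gradient Langevin dynamics (SGLD).
Given an empirical loss $L_n$ built from $n$ samples, a step size $\eta$, an inverse temperature $\beta$, and independent standard Gaussian vectors $\epsilon_k$, its full-batch form is
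\begin{align*}
X_{k+1}=X_k-\eta\nabla L_n(X_k)+\sqrt{2\eta/\beta}\,\epsilon_k .
\end{align*}
For smooth dissipative losses, the stability arguments of \cite{Ragi,SuzukiARC} give generalization bounds of order $e^{C\beta}/n$.
Bounds with a milder dependence on $\beta$ are known in related settings \cite{Harel}, as are data-dependent bounds for the Gibbs algorithm at low temperature \cite{Maurer}.

A bound that grows with $\beta$ says nothing about simulated annealing (SA), in which $\beta$ tends to infinity while $n$ stays fixed.
Suzuki \cite{Suzuki} removed this obstacle.
That proof bounds the Rademacher complexity on a ball, and shows that the dynamics is likely to lie in the ball by combining convergence to the Gibbs measure, imported from \cite{SuzukiARC}, with concentration of that measure.
The application to SA further needs an analysis of excursions between level sets and the approximate reflection coupling of \cite{SuzukiARC}.
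We know of no other proof of these results.

Our first result, Theorem \ref{Thm1}, contains the generalization bound of \cite{Suzuki}.
We bound the gap between the empirical and expected losses at all points $w$ at once, by a random multiple of $n^{-1/2}(1+|w|^2)^{3/2}$.
It is then unnecessary to locate the dynamics, so neither ergodicity nor the Gibbs measure enters.

Our second result, Theorem \ref{Thm2}, contains the bounds of \cite{Suzuki} for SA.
The discretized SA and a time-changed stationary Langevin dynamics both solve the equation of SA up to a small error in the drift.
One Girsanov estimate controls the effect of such an error, and the same estimate shows that SA forgets its past.

Section \ref{SecMain} states the two theorems and compares them with earlier work.
They are proved in Sections \ref{SecProof1} and \ref{SecProof2}, and the four auxiliary lemmas are proved in the Appendix.
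No result of \cite{Ragi,SuzukiARC,Suzuki} is used.
Apart from textbook stochastic calculus, we rely only on the invariance of the Gibbs measure, and this only for Theorem \ref{Thm2}.

\section{Main Result}
\label{SecMain}

We keep the setting of \cite{Suzuki}.
Let $S=(z_1,\dots,z_n)$ be an independent sample from a distribution $\mathcal{D}$ on $\mathcal{Z}$.
For a measurable loss $\ell:\R^d\times\mathcal{Z}\to[0,\infty)$, put $L(w)=E_{z\sim\mathcal{D}}[\ell(w;z)]$ and $L_n(w)=\frac1n\sum_{i=1}^n\ell(w;z_i)$.
With a $d$-dimensional Brownian motion $W$ independent of $S$, the Langevin dynamics is
\begin{align}
\label{LD}
dX_t^{(n)}=-\nabla L_n(X_t^{(n)})\,dt+\sqrt{2/\beta}\,dW_t,\qquad X_0^{(n)}=x_0\in\R^d .
\end{align}

\begin{assu}
\label{Assum1}
There are $m,b,M,A,B>0$ such that, for every $z\in\mathcal{Z}$, the function $\ell(\cdot;z)$ is of class $C^1$, satisfies $\ell(0;z)\le B$ and $|\nabla\ell(0;z)|\le A$, and is
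\begin{itemize}
\item[(1)] $(m,b)$-dissipative: $\langle\nabla\ell(x;z),x\rangle\ge m|x|^2-b$ for all $x\in\R^d$;
\item[(2)] $M$-smooth: $|\nabla\ell(x;z)-\nabla\ell(y;z)|\le M|x-y|$ for all $x,y\in\R^d$.
\end{itemize}
\end{assu}

As in \cite{Suzuki}, $O_\alpha(g)$ and $\Omega_\alpha(g)$ stand for quantities bounded above and below, respectively, by $g$ times a positive constant depending only on $\alpha$.

\begin{thm}
\label{Thm1}
Let Assumption \ref{Assum1} hold and let $\alpha_0=(m,b,M,A,B,d)$.
For all $\beta\ge1$, $t\ge0$ and $n\ge1$,
\begin{align}
\label{Main1}
E\big[|L(X_t^{(n)})-L_n(X_t^{(n)})|\big]\le O_{\alpha_0}\left(\frac{1+e^{-mt/2}|x_0|^3}{\sqrt n}\right).
\end{align}
\end{thm}

Theorem 2.2 of \cite{Suzuki} asserts that, for sufficiently large $\beta$, the quantity $|E[L(X_t^{(n)})]-E[L_n(X_t^{(n)})]|$ is at most
\begin{align*}
O_{\alpha_0}\left(\sqrt{\frac{\log(n+1)}{n}}+(1+|x_0|^3)\exp\left\{-\frac{t}{e^{\Omega_{\alpha_0}(\beta)}}+O_{\alpha_0}(\beta)\right\}+(1+|x_0|^2)\sqrt{\frac{\log(\beta+1)}{\beta}}\right).
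\end{align*}
This follows from (\ref{Main1}): we have $\log(n+1)\ge\log2$, and, for any $c>0$, $e^{-mt/2}\le\exp\{-t/e^{c\beta}\}$ as soon as $e^{c\beta}\ge2/m$.

We turn to SA.
Let $\gamma:[0,\infty)\to(0,\infty)$ be strictly increasing.
For step sizes $\eta=\{\eta_k\}_{k\ge1}$, put $T_k=\sum_{j=1}^k\eta_j$, and let $\phi(0)=0$ and $\phi(t)=T_k$ for $T_k<t\le T_{k+1}$, $k\ge0$.
The SA and its discretization start from $x_0$ and solve
\begin{align}
dZ_t^{(n)}&=-\nabla L_n(Z_t^{(n)})\,dt+\sqrt{2/\gamma(t)}\,dW_t,\label{SA}\\
dZ_t^{(n,\eta)}&=-\nabla L_n(Z_{\phi(t)}^{(n,\eta)})\,dt+\sqrt{2/\gamma(t)}\,dW_t.\label{DSA}
\end{align}
We write $(\log)^k$ for the $k$-fold iterated logarithm.

\begin{assu}
\label{Assum2}
The step sizes are $\eta_k=1/k$, and there is $t_\gamma$ such that $\gamma(t)=(\log)^3(t)$ for $t\ge t_\gamma$.
\end{assu}

\begin{thm}
\label{Thm2}
Let Assumptions \ref{Assum1} and \ref{Assum2} hold and let $\alpha_1=(m,b,M,A,B,\gamma(0),d)$.
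There is $t_0$, depending only on $\alpha_1$ and $t_\gamma$, such that for all $t\ge t_0$ and $n\ge1$,
\begin{align}
E[L_n(Z_t^{(n)})]-\min_{w\in\R^d}L(w)&\le O_{\alpha_1}\left(\frac{\log\gamma(t)}{\gamma(t)}+\frac{1+|x_0|^3}{t^{1/20}}\right),\label{TimeBound}\\
E\big[|L(Z_t^{(n)})-L_n(Z_t^{(n)})|\big]&\le O_{\alpha_1}\left(\frac{1+e^{-mt/2}|x_0|^3}{\sqrt n}\right),\label{GenBound}\\
\big|E[L(Z_t^{(n)})]-E[L(Z_t^{(n,\eta)})]\big|&\le O_{\alpha_1}\left((1+|x_0|^3)e^{-\sqrt t}\right).\label{StepBound}
\end{align}
In particular, $E[L(Z_t^{(n,\eta)})]-\min_wL(w)$ is at most the sum of the three right-hand sides.
\end{thm}

Theorem 2.4 of \cite{Suzuki} concerns the time $t=\alpha(s,s^{2/3})$ defined by $\int_s^t\gamma(s)\gamma(u)^{-1}du=s^{2/3}$, with $s$ sufficiently large.
Its three bounds are, in the same order,
\begin{align*}
O_{\alpha_1}\left(\frac{1+|x_0|^4}{(\log)^4(s)}\right),\quad
O_{\alpha_1}\left(\sqrt{\frac{\log(n+1)}{n}}+\frac{1+|x_0|^4}{(\log)^4(s)}\right),\quad
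O_{\alpha_1}\left((1+|x_0|^3)e^{-\Omega_{\alpha_1}(\sqrt s)}\right),
\end{align*}
and the middle one is also its bound on the excess risk.
All of them follow from Theorem \ref{Thm2}.
Indeed, $t\ge s$, so $e^{-\sqrt t}\le e^{-\sqrt s}$, and for large $s$ each of $\gamma(t)^{-1}\log\gamma(t)$, $t^{-1/20}$, $e^{-mt/2}$ and $e^{-\sqrt t}$ is at most $1/(\log)^4(t)\le1/(\log)^4(s)$.

The individual tools in our proofs are known; the simplification lies in how they are combined.
Bounding the supremum of a random field by a Sobolev inequality is a standard device in asymptotic statistics on bounded parameter sets, see \cite[Section 4]{Masuda} and \cite[Remark 2.2]{Yoshida}.
Freezing the temperature on a time window goes back to \cite{Sheu} and is also the plan of \cite{Suzuki}.
Closest to our Section \ref{SecProof2} is the work of Wang and Zhu \cite{WangZhu}.
Under assumptions on the wells of the potential, they compare SA and an implicit scheme with a reflected diffusion by a change of drift on a final window.
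Drift and minorization conditions were applied to annealing chains in \cite{Douc}, and Naldi et al.\ \cite{Naldi} pass from relative entropy to the objective value without a Wasserstein distance.
Rates for logarithmic cooling under other hypotheses are found in \cite{Bras,Tang}.
The sources of the auxiliary lemmas are named in the Appendix.

\section{Proof of Theorem \ref{Thm1}}
\label{SecProof1}

Put $V(x)=1+|x|^2$.
In this section, $C$ denotes constants depending only on $\alpha_0$.
Assumption \ref{Assum1} gives
\begin{align}
\label{Growth}
|\nabla\ell(w;z)|\le A+M|w|\le CV(w)^{1/2},\qquad 0\le\ell(w;z)\le CV(w).
\end{align}

\begin{lem}
\label{LemSup}
The random variable $\Gamma_n=\sup_{w\in\R^d}V(w)^{-3/2}|L_n(w)-L(w)|$ satisfies $E[\Gamma_n^{2d}]\le Cn^{-d}$.
\end{lem}

\begin{proof}
Let $\psi(w;z)=V(w)^{-3/2}\ell(w;z)$, so that $|\psi|+|\nabla\psi|\le CV^{-1/2}$ by (\ref{Growth}).
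Then $\Gamma_n=\sup|g|$ for
\begin{align*}
g(w)=\frac1n\sum_{i=1}^n\big\{\psi(w;z_i)-E[\psi(w;z_i)]\big\}.
\end{align*}
By dominated convergence, $g$ is of class $C^1$ and we may differentiate under the expectation.
So for fixed $w$, each of $g(w),\partial_1g(w),\dots,\partial_dg(w)$ is an average of $n$ independent centered variables bounded by $CV(w)^{-1/2}$.
Expand the $2d$-th power of such an average.
A product in which some index $i$ occurs exactly once has mean zero.
Every other product involves at most $d$ distinct indices, and there are at most $d^{2d}n^d$ such products.
Hence
\begin{align}
\label{Pointwise}
E\big[|g(w)|^{2d}+|\nabla g(w)|^{2d}\big]\le Cn^{-d}V(w)^{-d}.
\end{align}

Next fix $x\in\R^d$, and take the $L^{2d}$ norm over $\{y:|y|\le1\}$ in the identity
\begin{align*}
g(x)=g(x+y)-\int_0^1\langle\nabla g(x+uy),y\rangle\,du .
\end{align*}
By scaling, the norm of $y\mapsto\nabla g(x+uy)$ is at most $u^{-1/2}\|\nabla g\|_{L^{2d}(\R^d)}$.
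Since $\int_0^1u^{-1/2}du=2$, Minkowski's inequality gives the Morrey--Sobolev inequality
\begin{align*}
\sup|g|\le C\big(\|g\|_{L^{2d}(\R^d)}+2\|\nabla g\|_{L^{2d}(\R^d)}\big).
\end{align*}
Raise this to the power $2d$ and take expectations.
By Tonelli's theorem and (\ref{Pointwise}), $E[\Gamma_n^{2d}]\le Cn^{-d}\int_{\R^d}V(w)^{-d}dw$, and the integral is finite.
\end{proof}

Let $X$ be any random vector in $\R^d$, which may depend on $S$.
Since $|L(X)-L_n(X)|\le\Gamma_nV(X)^{3/2}$ and $2d\ge2$, the Cauchy--Schwarz inequality and Lemma \ref{LemSup} give
\begin{align}
\label{AnyX}
E\big[|L(X)-L_n(X)|\big]\le Cn^{-1/2}E[V(X)^3]^{1/2}.
\end{align}
For $\beta\ge1$, It\^o's formula and dissipativity give $E[V(X_t^{(n)})^3]\le e^{-mt}V(x_0)^3+C$; this is Lemma \ref{LemMoment} with $a=0$ and $\gamma\equiv\beta$.
Taking $X=X_t^{(n)}$ in (\ref{AnyX}) proves (\ref{Main1}).
\qed

\section{Proof of Theorem \ref{Thm2}}
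\label{SecProof2}

From now on, $C$ depends only on $\alpha_1$.
Unless we say otherwise, the sample $S$ is fixed and expectations are conditional on it.
We write $F=L_n$ and $Z=Z^{(n)}$.
The function $F$ inherits from $\ell$ all the bounds in Assumption \ref{Assum1} and (\ref{Growth}).
Let $P_{r,t}$ be the transition kernel of (\ref{SA}) from time $r$ to time $t$.
We write $\Law(Y)$ for the law of $Y$, and $\mu(f)=\int f\,d\mu$ and $\|\mu\|=|\mu|(\R^d)$ for a signed measure $\mu$.

A continuous adapted process $Y$ is said to have \emph{drift error $a$ on $[r,t]$} if $a$ is progressively measurable,
\begin{align}
\label{Error}
dY_u=\{-\nabla F(Y_u)+a_u\}\,du+\sqrt{2/\gamma(u)}\,dW_u,\qquad r\le u\le t,
\end{align}
and $\sup_{r\le u\le t}E[|Y_u|^q+|a_u|^q]<\infty$ for all $q\ge1$.
The last condition holds for every process below, because the drifts grow at most linearly and the initial laws have all moments.
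The \emph{energy} of the error is
\begin{align*}
H=\frac14\int_r^t\gamma(u)E[|a_u|^2]\,du .
\end{align*}

In the rest of this section, let $N=\lceil t^{3/5}\rceil$, $r=t-N$ and $\beta=\gamma(t)$.
Let $C_*$ be the constant of Lemma \ref{LemForget}.
By Assumption \ref{Assum2}, $\gamma'(u)\le1/u$ for large $u$, and we can choose $t_0\ge2^{20}$ so that for $t\ge t_0$
\begin{align}
\label{Window}
r\ge\frac t2,\qquad 2\le\gamma(r)\le\beta\le\frac{\log t}{20C_*},\qquad \beta-\gamma(r)\le\frac Nr .
\end{align}
Both (\ref{TimeBound}) and (\ref{StepBound}) come from the following comparison.

\begin{prop}
\label{PropCompare}
Let $t\ge t_0$, and let $Y$ have a drift error of energy $H$ on $[r,t]$.
Suppose that $\Lambda\ge V(x_0)$ and $E[V(Y_u)^2]\le\Lambda^2$ for $u\in\{r,t\}$.
Then, for $f\in\{L,L_n\}$,
\begin{align*}
|E[f(Y_t)]-E[f(Z_t)]|\le C\big(\Lambda H^{1/4}+\Lambda^{3/2}e^{-\sqrt t}\big).
\end{align*}
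\end{prop}

\begin{proof}
Lemma \ref{LemMoment} gives $E[V(Z_u)^2]\le C\Lambda^2$ for all $u$, and (\ref{Window}) gives $Ne^{-C_*\beta}\ge t^{11/20}\ge2\sqrt t$.
Let $\nu=\Law(Y_t)-\Law(Z_t)$.
By Lemmas \ref{LemGirsanov} and \ref{LemForget},
\begin{align*}
\|\nu\|\le\|\Law(Y_t)-\Law(Y_r)P_{r,t}\|+\|\Law(Y_r)P_{r,t}-\Law(Z_r)P_{r,t}\|\le2\sqrt H+C\Lambda e^{-2\sqrt t}.
\end{align*}
Since $|f|\le CV$, the Cauchy--Schwarz inequality yields $|\nu(f)|\le C\{|\nu|(V^2)\}^{1/2}\|\nu\|^{1/2}\le C\Lambda\|\nu\|^{1/2}$.
\end{proof}

\subsection{Proof of (\ref{TimeBound})}

Let $\pi_\beta(dx)\propto e^{-\beta F(x)}dx$ be the Gibbs measure.
Take $Y_r$ with law $\pi_\beta$, independent of $W$, and solve
\begin{align*}
dY_u=-\frac{\beta}{\gamma(u)}\nabla F(Y_u)\,du+\sqrt{2/\gamma(u)}\,dW_u,\qquad r\le u\le t .
\end{align*}
This is the Langevin dynamics at inverse temperature $\beta$, run with the deterministic clock $\int_r^u\beta\gamma(v)^{-1}dv$.
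By Lemma \ref{LemGibbs}, $Y_u$ has law $\pi_\beta$ for every $u$, and $E[V(Y_u)^2]\le C$.
The drift error is $a_u=(1-\beta/\gamma(u))\nabla F(Y_u)$, so (\ref{Window}) gives
\begin{align*}
H=\frac{\pi_\beta(|\nabla F|^2)}{4}\int_r^t\frac{(\beta-\gamma(u))^2}{\gamma(u)}\,du\le\frac{CN^3}{r^2}\le Ct^{-1/5}.
\end{align*}
Proposition \ref{PropCompare} with $\Lambda=CV(x_0)$, followed by Lemma \ref{LemGibbs}, yields
\begin{align*}
E[F(Z_t)]\le\pi_\beta(F)+CV(x_0)^{3/2}t^{-1/20}\le\min F+C\frac{\log\beta}{\beta}+CV(x_0)^{3/2}t^{-1/20}.
\end{align*}
Now average over $S$, and use $E[\min L_n]\le E[L_n(w)]=L(w)$ for every $w$.
\qed

\subsection{Proof of (\ref{GenBound})}

Lemma \ref{LemMoment} gives $E[V(Z_t)^3]\le e^{-mt}V(x_0)^3+C$.
Average over $S$ and take $X=Z_t^{(n)}$ in (\ref{AnyX}).
\qed

\subsection{Proof of (\ref{StepBound})}

The process $Y=Z^{(n,\eta)}$ has drift error $a_u=\nabla F(Y_u)-\nabla F(Y_{\phi(u)})$ on every bounded interval.
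If $T_k<u\le T_{k+1}$, then $u\le1+\log(k+1)$, so $h=u-\phi(u)$ satisfies $h\le(k+1)^{-1}\le e^{1-u}$.
By (\ref{DSA}), $Y_u-Y_{\phi(u)}$ is the sum of $-h\nabla F(Y_{\phi(u)})$ and a centered Gaussian vector with covariance at most $2h\gamma(0)^{-1}I_d$.
Put $G(u)=\sup_{v\le u}E[V(Y_v)^2]\in[1,\infty)$.
Since $F$ is $M$-smooth,
\begin{align}
\label{EulerError}
E[|a_u|^4]\le C\{h^4G(u)+h^2\}\le Ce^{-2u}G(u).
\end{align}
Lemma \ref{LemMoment} with $p=2$, applied from time $0$, therefore gives
\begin{align*}
G(u)\le V(x_0)^2+C+C\int_0^ue^{-2v}G(v)\,dv .
\end{align*}
By Gronwall's lemma, $G(u)\le CV(x_0)^2$ for all $u\ge0$.
Returning to (\ref{EulerError}), we find $E[|a_u|^2]\le Ce^{-u}V(x_0)$.
Thus, by (\ref{Window}), the energy on $[r,t]$ satisfies
\begin{align*}
H\le C\beta e^{-t/2}V(x_0)\le Ce^{-4\sqrt t}V(x_0).
\end{align*}
Proposition \ref{PropCompare} with $f=L$ and $\Lambda=CV(x_0)$ gives $|E[L(Y_t)]-E[L(Z_t)]|\le CV(x_0)^{3/2}e^{-\sqrt t}$.
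Averaging over $S$ completes the proof.
\qed

\begin{rem}
The form of $\gamma$ was used only through (\ref{Window}).
Hence (\ref{TimeBound})--(\ref{StepBound}) hold at large times for every nondecreasing positive schedule that tends to infinity and eventually satisfies $\gamma(t)\le(20C_*)^{-1}\log t$ and $\gamma'(t)\le1/t$.
This includes sufficiently slow logarithmic cooling.
\end{rem}

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

We use the notation $F$, $P_{r,t}$ and (\ref{Error}) of Section \ref{SecProof2}.
Here, however, $\gamma$ is any nondecreasing positive function, possibly constant, and $0\le r\le t$ are arbitrary.
The constants depend only on $\alpha_0$ and on a positive lower bound for $\gamma(0)$.

\subsection{Moment bound}

The first lemma is the usual Lyapunov estimate, with a drift error allowed.

\begin{lem}
\label{LemMoment}
If $Y$ has drift error $a$ on $[r,t]$ and $p\in\{1,2,3\}$, then
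\begin{align*}
E[V(Y_t)^p]\le e^{-m(t-r)}E[V(Y_r)^p]+C+C\int_r^tE[|a_u|^{2p}]\,du .
\end{align*}
\end{lem}

\begin{proof}
By It\^o's formula, dissipativity and Young's inequality, the drift of $V(Y_u)^p$ is
\begin{align*}
2pV^{p-1}\langle Y_u,-\nabla F+a_u\rangle+\gamma(u)^{-1}\Delta(V^p)
&\le-2pmV^p+CV^{p-1}+2pV^{p-1/2}|a_u|\\
&\le-mV^p+C+C|a_u|^{2p},
\end{align*}
where all functions are evaluated at $Y_u$.
The stochastic integral is a martingale because all moments are bounded on $[r,t]$.
Taking the expectation of $e^{mu}V(Y_u)^p$ gives the claim.
\end{proof}

\subsection{Difference between laws}

The next lemma combines Girsanov's theorem, used as in \cite{Dalalyan,Ragi}, with the argument of Bretagnolle and Huber \cite{BH}.
We need it both for small $H$ and for large $H$.

\begin{lem}
\label{LemGirsanov}
If $Y$ has a drift error of energy $H$ on $[r,t]$, then
\begin{align*}
\|\Law(Y_t)-\Law(Y_r)P_{r,t}\|\le2\sqrt{1-e^{-H}}\le\min\big\{2\sqrt H,\ 2-e^{-H}\big\}.
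\end{align*}
\end{lem}

\begin{proof}
The second inequality is elementary.
For the first, let $\theta_u=\sqrt{\gamma(u)/2}\,a_u$ and $J=\frac12\int_r^t|\theta_u|^2du$, so that $E[J]=H$.
Suppose first that $J$ is bounded, and put $D=\exp\{-\int_r^t\langle\theta_u,dW_u\rangle-J\}$.
By Girsanov's theorem \cite[Section 3.5]{KS}, $D\,dP$ is a probability measure that agrees with $P$ up to time $r$, and under which $W+\int_r^{\cdot}\theta_u\,du$ is a Brownian motion.
Under this measure $Y$ solves the equation in (\ref{SA}), so $Y_t$ has law $\Law(Y_r)P_{r,t}$.
The norm in question is therefore at most
\begin{align*}
E[|1-D|]\le E[(1-\sqrt D)^2]^{1/2}E[(1+\sqrt D)^2]^{1/2}=2\sqrt{1-E[\sqrt D]^2},
\end{align*}
and Jensen's inequality gives $E[\sqrt D]^2\ge e^{E[\log D]}=e^{-H}$.

In general, let $Y^k$ solve (\ref{Error}) from $Y_r$, with $a$ replaced by $0$ once $\frac12\int_r^u|\theta_v|^2dv$ has reached $k$.
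The bounded case applies to $Y^k$, whose energy is at most $H$.
By pathwise uniqueness, $P(Y_t^k\ne Y_t)\le P(J\ge k)\le H/k$.
Let $k\to\infty$.
\end{proof}

In the following proof, the first step is a coupling by change of measure in the manner of \cite{ATW}.
The second step is the proof of Harris' theorem by Hairer and Mattingly \cite{HM}.

\begin{lem}
\label{LemForget}
There is a constant $C_*>0$ with the following property.
If $t-r=N\in\N$ and $\gamma(t)\ge1$, then for all probability measures $\mu$ and $\nu$,
\begin{align*}
\|\mu P_{r,t}-\nu P_{r,t}\|\le2\{\mu(V)+\nu(V)\}\exp\big\{-Ne^{-C_*\gamma(t)}\big\}.
\end{align*}
\end{lem}

\begin{proof}
Let $Q=P_{v,v+1}$ with $[v,v+1]\subset[r,t]$.
By Lemma \ref{LemMoment}, $QV\le\lambda V+K$ with $\lambda=e^{-m}$ and a constant $K\ge1$.
Put
\begin{align*}
R=\frac{8K}{1-\lambda},\qquad
\varepsilon=\exp\left\{-\frac{(M+1)^2R\gamma(t)}{2}\right\},\qquad
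\kappa=\frac{\varepsilon}{4K},\qquad
\rho=1-\frac{(1-\lambda)\varepsilon}{4}.
\end{align*}

Fix $x,y\in\R^d$ and let $U=V(x)+V(y)$.
Let $X$ solve the equation in (\ref{SA}) with $X_v=x$, and put
\begin{align*}
Y_u=X_u+(v+1-u)(y-x),\qquad v\le u\le v+1 .
\end{align*}
Then $Y_v=y$ and $Y_{v+1}=X_{v+1}$.
The drift error of $Y$ is $a_u=\nabla F(Y_u)-\nabla F(X_u)-(y-x)$, so $|a_u|^2\le(M+1)^2|x-y|^2\le2(M+1)^2U$.
If $U\le R$, its energy satisfies $e^{-H}\ge\varepsilon$, and Lemma \ref{LemGirsanov} gives $\|\delta_xQ-\delta_yQ\|\le2-\varepsilon$.
If $U>R$, we use the trivial bound $2$.
In both cases $\|\delta_xQ-\delta_yQ\|\le2-\varepsilon+\varepsilon U/R$.

For a signed measure $\xi$, let $\|\xi\|_\kappa=|\xi|(1+\kappa V)$.
The last bound and $QV\le\lambda V+K$ give
\begin{align}
\label{TwoPoint}
\|\delta_xQ-\delta_yQ\|_\kappa
\le2-\varepsilon+\frac{\varepsilon U}{R}+\kappa(\lambda U+2K)
=2\left(1-\frac\varepsilon4\right)+\frac{1+\lambda}{2}\kappa U
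\le\rho(2+\kappa U).
\end{align}
Let $\xi\ne0$ have total mass zero, with Jordan decomposition $\xi^+-\xi^-$.
Then $\xi Q$ is the integral of $\delta_xQ-\delta_yQ$ against $\xi^+(dx)\xi^-(dy)/\xi^+(\R^d)$, and the integral of $2+\kappa U$ against the same measure is $\|\xi\|_\kappa$.
So (\ref{TwoPoint}) implies $\|\xi Q\|_\kappa\le\rho\|\xi\|_\kappa$.
Iterating over the $N$ unit intervals of $[r,t]$, and using $1\le1+\kappa V\le2V$, we obtain
\begin{align*}
\|(\mu-\nu)P_{r,t}\|\le\rho^N\|\mu-\nu\|_\kappa\le2\{\mu(V)+\nu(V)\}e^{-N(1-\rho)} .
\end{align*}
Since $\gamma(t)\ge1$, we have $1-\rho\ge e^{-C_*\gamma(t)}$ with $C_*=\frac12(M+1)^2R+\log\frac{4}{1-\lambda}$.
\end{proof}

\subsection{Results on the Gibbs measure}

The last lemma is well known, see \cite{Ragi} for explicit constants.
We include a short proof.

\begin{lem}
\label{LemGibbs}
For $\beta\ge2$, the probability measure $\pi_\beta(dx)\propto e^{-\beta F(x)}dx$ has all moments and is invariant for the equation in (\ref{LD}).
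Moreover, $\pi_\beta(V^2)\le C$ and $\pi_\beta(F)-\min F\le C\beta^{-1}\log\beta$.
\end{lem}

\begin{proof}
By $F\ge0$ and dissipativity,
\begin{align*}
F(x)\ge F(x)-F(x/2)=\int_{1/2}^1\langle\nabla F(ux),x\rangle\,du\ge\frac{3m}{8}|x|^2-b\log2 .
\end{align*}
So $\pi_\beta$ is well defined and has all moments, and $F$ attains its minimum at some $x_*$.
Averaging this bound over $S$ shows that $L$ also attains its minimum.

The invariance is classical.
The generator $\mathcal{A}f=\beta^{-1}e^{\beta F}\operatorname{div}(e^{-\beta F}\nabla f)$ satisfies $\pi_\beta(\mathcal{A}f)=0$ for all $f\in C_c^\infty(\R^d)$, and for a diffusion with Lipschitz coefficients this identity implies invariance by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}.
Lemma \ref{LemMoment}, applied to the stationary solution over one unit of time, then gives $\pi_\beta(V^2)\le e^{-m}\pi_\beta(V^2)+C$.
Hence $\pi_\beta(V^2)\le C$.

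Finally, let $F_0=F-\min F$ and $I(\beta)=\int_{\R^d}e^{-\beta F_0}dx$.
The lower bound on $F$ and $\min F\le B$ give $I(1)\le C$.
Smoothness gives $F_0(x)\le\frac M2|x-x_*|^2$, so $I(\beta)\ge C^{-1}\beta^{-d/2}$.
By Jensen's inequality,
\begin{align*}
(\beta-1)\pi_\beta(F_0)\le\log\pi_\beta\big(e^{(\beta-1)F_0}\big)=\log\frac{I(1)}{I(\beta)}\le C+\frac d2\log\beta,
\end{align*}
which proves the last claim.
\end{proof}

\end{document}
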